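\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
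\newcommand{\hN}{\widehat{N}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oracle-efficient and Nearly Minimax Optimal Learning of\\ Adversarial Low-rank Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low-rank MDPs with an unknown transition kernel, unknown features, and arbitrary adversarial losses that are revealed after each episode. Over $K$ episodes, \citet{Zhao23} obtained regret of order $K^{5/6}$ with a maximum likelihood oracle, and \citet{Liu24} improved the oracle-efficient rate to $K^{2/3}$. We give a policy optimization algorithm, CLIPO, with regret
$O\big(\sqrt{dAK\ln(2M)\ln(2K)/(1-\gamma)^3}\big)$.
Here $d$ is the rank, $A$ the number of actions, $M$ the size of the model class, and $\gamma$ the discount factor. The bound holds for every $K$ and has no lower-order terms. CLIPO calls the maximum likelihood oracle once per episode. Given evaluation and sampling access to the fitted models, the rest of its computation takes polynomial time that does not depend on $M$ or on the number of states. We also prove a lower bound of $\Omega\big(\sqrt{dAK\ln(M)/(1-\gamma)^3}\big)$ under explicit conditions on the parameters. In that range, the minimax regret is determined in all five parameters up to a factor of $\sqrt{\ln K}$.
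\end{abstract}

\section{Introduction}\label{sec:intro}
Reinforcement learning (RL) in a large Markov decision process (MDP) requires experience at one state to be informative about others. Linear MDPs \citep{Jin20} achieve this through a feature map that is handed to the learner. Low-rank MDPs \citep{Agarwal20,Uehara22} assume only that such a map exists, so the representation has to be learned from the same interaction in which it is used. The usual computational primitive for this task is maximum likelihood estimation (MLE) over a class of candidate models.

\citet{Zhao23} introduced the version of this problem in which an adversary changes the loss function between episodes and the learner receives full-information feedback. Their algorithm POLO has regret of order $K^{5/6}$ over $K$ episodes, while their lower bound is of order $\sqrt K$. \citet{Liu24} reached $K^{2/3}$ by learning the model first and optimizing the policy afterwards, and left the rate $\sqrt K$ as an open problem. Both algorithms are oracle-efficient, and both set episodes aside for exploration. \citet{Liu25a} then bounded the regret for any convex class of losses by a decision-estimation coefficient, and deduced $\sqrt K$ regret for low-rank MDPs with linear losses. In each episode, their method solves a saddle-point problem over distributions on models and policies, and we know of no way to implement it with an MLE oracle. This leaves the following question.

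\begin{center}
\textit{What is the optimal regret in adversarial low-rank MDPs, and does an MLE oracle suffice to attain it?}
\end{center}

We answer both parts up to a factor of $\sqrt{\ln K}$. Write $H=1/(1-\gamma)$. Our algorithm, \textbf{CLI}pped-model \textbf{P}olicy \textbf{O}ptimization (CLIPO), has regret $O(\sqrt{dAH^3K\ln(2M)\ln(2K)})$ under the assumptions of \citet{Zhao23}. A lower bound shows that the dependence on each of $d$, $A$, $H$ and $M$ is optimal. Table~\ref{tab:results} compares these results with earlier ones.

Three ingredients make this possible. First, CLIPO explores through a bonus based on \emph{predicted counts}, which are obtained by pushing the observed state-action pairs one step through the learned model. No episodes of uniform exploration are needed. Second, the count at a state is measured against an \emph{empirical envelope}, the average of the $m$ largest probabilities with which past state-action pairs lead to that state. The learned model is clipped at twice this envelope (Section~\ref{sec:counts}). Third, we evaluate the comparator in a clipped copy of the \emph{true} model. Its occupancy measure there can only grow over time, however much the learned model fluctuates. A fixed-share update can compete with such a comparator, so the restarts used by POLO are unnecessary (Section~\ref{sec:po}).

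\begin{table}[t]
\centering\small
\caption{Regret for adversarial low-rank MDPs with unknown transition and full-information feedback. Rows marked $\dagger$ concern finite-horizon MDPs, so their dependence on $H$ is not directly comparable; the first of them hides logarithms of $M$, and the second shows only $K$. The lower bounds hold under conditions on the parameters.}\label{tab:results}
\medskip
\begin{tabular}{lllc}
\toprule
Result & Losses & Regret & Oracle-efficient\\
\midrule
\citet{Zhao23} & Arbitrary & $\widetilde O\big(d\sqrt A\,H^2K^{5/6}\ln(1+M)\big)$ & Yes\\
\citet{Liu24}$^\dagger$ & Arbitrary & $\widetilde O\big((d^2+A)H^3K^{2/3}\big)$ & Yes\\
\citet{Liu25a}$^\dagger$ & Linear & order $\sqrt K$ & Not known\\
\textbf{Theorem~\ref{thm:upper}} & Arbitrary & $O\big(\sqrt{dAH^3K\ln(2M)\ln(2K)}\big)$ & Yes\\
\midrule
\citet{Zhao23} & Fixed & $\Omega\big(\gamma^2\sqrt{dAH^2K}\big)$ & --\\
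\textbf{Theorem~\ref{thm:lower}} & Fixed & $\Omega\big(\sqrt{dAH^3K\ln M}\big)$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Works}
\paragraph{RL with Function Approximation}
\citet{Agarwal20} and \citet{Uehara22} use MLE to obtain PAC guarantees for low-rank MDPs. \citet{Xie23} show that coverability suffices for $\sqrt K$ regret with fixed rewards, using a globally optimistic algorithm. Lemma~\ref{lem:potential} adapts their potential argument, and the one property of low-rank MDPs that our upper bound needs is the pushforward coverability of \citet{Amortila24}. Bonuses built from counterfactual counts of past policies originate with \citet{Xu20} for contextual bandits. The closest algorithm to ours is that of \citet{Levy26}, who combine such bonuses with policy optimization in stochastic contextual MDPs; their regret grows with the number of states. Discarding probability mass to make a model tractable appears in the contracted MDPs of \citet{Cassel24} and the trusted occupancy measures of \citet{Qian24}.

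A recent preprint \citep{PAC26} studies near-optimal PAC learning of finite-horizon low-rank MDPs with an MLE oracle. A PAC upper bound does not charge for exploration and does not by itself give $\sqrt K$ regret. PAC lower bounds can imply regret lower bounds, however. We have not compared that work with Theorem~\ref{thm:lower} in detail, and we claim no priority over it for the lower bound.

\paragraph{RL with Adversarial Losses}
Running exponential weights at every state goes back to \citet{EvenDar09}, and optimistic versions for unknown transitions are due to \citet{Shani20} and \citet{Cai20}. We use regularized value functions \citep{Neu17}, with which \citet{Li26} improve the horizon dependence of policy optimization in adversarial MDPs. Our stability bound is a total-variance argument of the kind used by \citet{Schlisselberg26}. The fixed-share update is due to \citet{Herbster98}, and \citet{Jonckheere23} transfer regret guarantees on intervals to policy optimization.

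The framework of \citet{Liu25a}, extended in the model-free direction by \citet{Liu25b}, is not restricted to linear losses. We therefore do not claim the exponent $1/2$ as new when computation is ignored. Our contribution is to attain it with an MLE oracle and with optimal dependence on the other parameters. To our knowledge, the empirical envelope and its use to obtain a monotone comparator are new.

\section{Preliminaries}\label{sec:setting}
We adopt the model of \citet{Zhao23}.

\paragraph{Episodic Infinite-horizon Adversarial MDPs}
The MDP has a state space $\cS$, a set $\cA$ of $A$ actions, an unknown kernel $P^\star$, a discount factor $\gamma\in[0,1)$, a known initial distribution $d_0$, and losses $\ell_k:\cS\times\cA\to[0,1]$ for $k\in[K]$. As in \citet{Liu24}, we take $\cS$ to be finite or countably infinite to avoid questions of measurability. We write $\cX=\cS\times\cA$, $x=(s,a)$, $H=1/(1-\gamma)$ and $(y)_+=\max\{y,0\}$.

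\begin{definition}[Low-rank MDPs]\label{def:lowrank}
A kernel $P$ is low-rank with dimension $d$ if $P(s\mid x)=\mu(s)^\top\phi(x)$ for maps $\mu:\cS\to\BR^d$ and $\phi:\cX\to\BR^d$ that satisfy $\|\phi(x)\|_2\le1$ for all $x$ and $\|\sum_s\mu(s)g(s)\|_2\le\sqrt d$ for all $g:\cS\to[0,1]$.
\end{definition}

\paragraph{Function Approximation}
The features $(\mu^\star,\phi^\star)$ of $P^\star$ are unknown. The learner has only a realizable class, whose elements we identify with the kernels they define.

\begin{assumption}\label{ass:class}
The learner knows a class $\cM$ of at most $M$ transition kernels that satisfy Definition~\ref{def:lowrank}, and $P^\star\in\cM$.
\end{assumption}

\paragraph{Interaction Protocol}
In episode $k$ the learner selects a stationary stochastic policy $\pi_k$ and runs it from $s_{k,0}\sim d_0$. After each transition, the episode ends with probability $1-\gamma$. Its number of transitions $T_k$ thus satisfies $\BP(T_k>h)=\gamma^h$. The learner sees $x_{k,h}=(s_{k,h},a_{k,h})$ and $s_{k,h+1}$ for $0\le h<T_k$, and then sees the function $\ell_k$. This is the geometric roll-in of \citet{Zhao23} followed by one transition, where POLO uses two.

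Let $V_k^\pi=\BE[\sum_{h\ge0}\gamma^h\ell_k(s_h,a_h)\mid\pi,P^\star,s_0\sim d_0]$. The regret is
\[
\cR_K=\BE\Big[\sup_\pi\sum_{k=1}^K\big(V_k^{\pi_k}-V_k^\pi\big)\Big],
\]
where $\pi$ ranges over all stationary stochastic policies. This is at least the regret considered by \citet{Zhao23}. We also allow $\ell_k$ to depend on earlier episodes.

For functions on $\cX$ let $\ip{g}{g'}=\sum_xg(x)g'(x)$. A function on $\cS$ is regarded as a function on $\cX$ that ignores the action. We will use \emph{substochastic} kernels $P$, for which $\sum_sP(s\mid x)\le1$, and we write $PW(x)=\sum_sP(s\mid x)W(s)$. Let $q_P^\pi(x)=\sum_{h\ge0}\gamma^h\BP(x_h=x\mid\pi,P)$, where the process is killed with the missing probability. This measure has mass at most $H$, is pointwise nondecreasing in $P$, and satisfies
\begin{equation}\label{eq:flow}
q_P^\pi(s,a)=\pi(a\mid s)\Big(d_0(s)+\gamma\sum_xq_P^\pi(x)P(s\mid x)\Big).
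\end{equation}
Consequently, for every bounded $W:\cS\to\BR$,
\begin{equation}\label{eq:telescope}
\ip{q_P^\pi}{W-\gamma PW}=\BE_{s\sim d_0}[W(s)].
\end{equation}
Note also that $V_k^\pi=\ip{q^\pi_{P^\star}}{\ell_k}$.

\section{Algorithm}\label{sec:algorithm}
CLIPO is stated in Algorithm~\ref{alg:main}. In each episode it fits a model, derives a bonus and a clipped kernel from it (Section~\ref{sec:counts}), and takes one step of online mirror descent (OMD) at every state (Section~\ref{sec:po}).

\subsection{Predicted Counts and Empirical Envelopes}\label{sec:counts}
Let $\cD_k=((x_j,s_j'))_{j=1}^{n_k}$ list all transitions observed before episode $k$, and let $\kappa(j)$ be the episode that contains transition $j$. The learned model is
\begin{equation}\label{eq:mle}
\hP_k\in\arg\max_{P\in\cM}\sum_{j=1}^{n_k}\ln P(s_j'\mid x_j).
\end{equation}
For a kernel $P$ and an integer $m\ge1$, define the predicted count and the empirical envelope by
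\begin{align}
N_k^P(s,a)&=\sum_{i=1}^{k-1}d_0(s)\pi_i(a\mid s)+\gamma\sum_{j=1}^{n_k}P(s\mid x_j)\,\pi_{\kappa(j)}(a\mid s),\label{eq:count}\\
\theta_k^P(s)&=\frac1m\max_{I\subseteq[n_k],\,|I|\le m}\ \sum_{j\in I}P(s\mid x_j).\label{eq:envelope}
\end{align}
We write $\hN_k,\hth_k$ when $P=\hP_k$, and $N_k^\star,\theta_k^\star$ when $P=P^\star$.

The count $N_k^\star(x)$ adds up the one-step conditional probabilities of visiting $x$. In a large state space it may be tiny everywhere, and it is meaningful only relative to the largest probability $\sup_{x}P^\star(s\mid x)$ of entering the state. MLE gives no control over this supremum. The envelope is a substitute that MLE does control, because it involves only observed pairs and averages $m$ of them. With $\hnu_k=d_0+H\hth_k$, the bonus and the clipped kernel are
\begin{equation}\label{eq:bonus}
b_k(s,a)=\min\Big\{1,\frac{\beta\,\hnu_k(s)}{\hN_k(s,a)}\Big\},\qquad
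\tP_k(s\mid x)=\min\big\{\hP_k(s\mid x),\,2\hth_k(s)\big\},
\end{equation}
where $b_k(s,a)=1$ if $\hN_k(s,a)=0$. Mass removed by clipping incurs no further loss. Clipping therefore draws the learner towards transitions that exceed the current envelope.

\begin{algorithm}[t]
\caption{Clipped-model Policy Optimization (CLIPO)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} model class $\cM$, number of episodes $K$, bonus scale $\beta$, envelope size $m$, learning rate $\eta$.
\STATE \textbf{Initialization:} let $\cD_1$ be empty and let $\pi_1(\cdot\mid s)$ be uniform for all $s$.
\FOR{$k=1,\dots,K$}
\STATE Compute $\hP_k$ from $\cD_k$ by Eq.~\eqref{eq:mle}, and define $b_k$ and $\tP_k$ by Eq.~\eqref{eq:bonus}.
\STATE Run $\pi_k$, append its transitions to $\cD_k$ to form $\cD_{k+1}$, and observe $\ell_k$.
\STATE Compute $Q_k:\cX\to[0,H]$ satisfying Eq.~\eqref{eq:planning}, and set $W_k=\sW_k[Q_k]$.
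\STATE Define $\pi_{k+1}$ by Eq.~\eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Policy Optimization in Clipped Models}\label{sec:po}
For $Q:\cX\to[0,H]$ define
\[
\sW_k[Q](s)=-\frac1\eta\ln\sum_a\pi_k(a\mid s)e^{-\eta Q(s,a)},\qquad
\cT_kQ=\big(\ell_k-Hb_k+\gamma\tP_k\sW_k[Q]\big)_+ .
\]
The value $\sW_k[Q](s)$ lies in $[0,H]$ and is $1$-Lipschitz in $Q(s,\cdot)$ for the maximum norm. Since $1+\gamma H=H$, the operator $\cT_k$ is a $\gamma$-contraction on $[0,H]^{\cX}$. One may take $Q_k$ to be its fixed point. The analysis needs only
\begin{equation}\label{eq:planning}
\BE[\rho_k(x)]\le 1/K\quad\text{for every }x\in\cX,\qquad\text{where }\rho_k=|Q_k-\cT_kQ_k|.
\end{equation}
The policy is updated by exponential weights with fixed share:
\begin{equation}\label{eq:update}
\pi_{k+1}(a\mid s)=\frac{K}{K+1}\,\pi_k(a\mid s)\,e^{-\eta(Q_k(s,a)-W_k(s))}+\frac1{A(K+1)}.
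\end{equation}
None of these functions needs to be tabulated, as the next result shows. Its proof is in Appendix~\ref{app:planning}.

\begin{proposition}[Oracle efficiency]\label{prop:efficient}
Count as one operation a step of real arithmetic (including $\exp$ and $\ln$), an evaluation of $d_0(s)$, $\ell_k(x)$ or $\hP_k(s\mid x)$, or a draw from $\hP_k(\cdot\mid x)$. Then Algorithm~\ref{alg:main} can be implemented with $K$ calls to the MLE oracle and $\operatorname{poly}(K,A,H)$ operations in expectation.
\end{proposition}

The MLE and sampling oracles are those used by \citet{Agarwal20}. No simulator of $P^\star$ is required.

\section{Analysis}\label{sec:analysis}
\subsection{Regret Upper Bound}
Throughout, let $\iota=\ln(2eM)$ and $\lambda=\ln(eK)$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:class} holds. Run Algorithm~\ref{alg:main} with
$\beta=\sqrt{K\iota/(dAH\lambda)}$, $m=\lceil AH\beta\lambda\rceil$ and $\eta=\sqrt{A\lambda/(HK)}$. Then, for every $K\ge1$,
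\[
\cR_K\le122\sqrt{\frac{dAK\ln(2eM)\ln(eK)}{(1-\gamma)^3}} .
\]
\end{theorem}

\begin{remark}
Relative to Theorem 4.1 of \citet{Zhao23}, the exponent of $K$ falls from $5/6$ to $1/2$, those of $d$ and $\ln M$ fall from $1$ to $1/2$, and that of $1/(1-\gamma)$ falls from $2$ to $3/2$. The proof uses the rank only through the inequality $\sum_s\sup_xP^\star(s\mid x)\le d$ (Lemma~\ref{lem:cover}). The theorem therefore holds for any finite realizable class of kernels in which the true kernel satisfies this inequality.
\end{remark}

\subsection{Proof of Regret Upper Bound}\label{sec:upperproof}
Let $\Gamma=\sqrt{dAHK\iota\lambda}$, so that the claim is $\cR_K\le122H\Gamma$. If $K<4dAH\iota\lambda$, then $\cR_K\le HK\le2H\Gamma$. For the rest of the proof, including its lemmas, assume $K\ge4dAH\iota\lambda$. The parameters then satisfy
\begin{equation}\label{eq:params}
\beta\ge2,\qquad \eta H\le\frac12,\qquad \frac Hm\le\frac1{A\beta},\qquad
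\frac{K\iota}{\beta}=dAH\beta\lambda=\Gamma,\qquad md\le2\Gamma .
\end{equation}

Fix a comparator $\pi$ and define
\[
\bar P_k(s\mid x)=\min\{P^\star(s\mid x),4\theta_k^\star(s)\},\qquad
\bar q_k=q^{\pi}_{\bar P_k},\qquad q_k=q^{\pi_k}_{P^\star}.
\]
The envelope $\theta_k^\star$ is nondecreasing in $k$, and hence
\begin{equation}\label{eq:monotone}
\bar q_1\le\bar q_2\le\dots\le\bar q_K\le q^\pi_{P^\star}\qquad\text{pointwise.}
\end{equation}
Losses are nonnegative, so $V_k^\pi\ge\ip{\bar q_k}{\ell_k}$. Eq.~\eqref{eq:telescope} gives $\ip{q_k}{W_k-\gamma P^\star W_k}=\ip{\bar q_k}{W_k-\gamma\bar P_kW_k}$. Together these yield
\begin{align}
\sum_{k=1}^K\big(V_k^{\pi_k}-V_k^\pi\big)
&\le\underbrace{\sum_{k=1}^K\ip{q_k}{\ell_k+\gamma P^\star W_k-Q_k}}_{\textsc{Estimation Bias Term}}
+\underbrace{\sum_{k=1}^K\ip{q_k-\bar q_k}{Q_k-W_k}}_{\textsc{OMD Regret Term}}\notag\\
&\quad+\underbrace{\sum_{k=1}^K\ip{\bar q_k}{Q_k-\ell_k-\gamma\bar P_kW_k}}_{\textsc{Optimism Term}}.\label{eq:decomp}
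\end{align}

\paragraph{Bounding \textsc{OMD Regret Term}}
By Eq.~\eqref{eq:monotone}, the comparator's part of this term is a nonnegative combination of local regrets over intervals $\{i,\dots,K\}$. Fixed share controls all of these at once.

\begin{lemma}[OMD regret]\label{lem:omd}
$\BE\big[\sup_\pi\sum_k\ip{q_k-\bar q_k}{Q_k-W_k}\big]\le15H\Gamma$.
\end{lemma}

\paragraph{Bounding \textsc{Optimism Term}}
The bonus need not exceed the model error at every pair. However, the shortfall has small total mass under the envelope, and clipping forces $\bar q_k$ to lie below $d_0+4H\theta_k^\star$.

\begin{lemma}[Optimism]\label{lem:optimism}
$\BE\big[\sup_\pi\sum_k\ip{\bar q_k}{Q_k-\ell_k-\gamma\bar P_kW_k}\big]\le57H\Gamma$.
\end{lemma}

\paragraph{Bounding \textsc{Estimation Bias Term}}
The learner pays for the bonus, the model error and the clipped mass. The first two are charged to the growth of $N_k^\star$, and the third to the growth of $\theta_k^\star$.

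\begin{lemma}[Estimation bias]\label{lem:bias}
$\BE\big[\sum_k\ip{q_k}{\ell_k+\gamma P^\star W_k-Q_k}\big]\le50H\Gamma$.
\end{lemma}

The lemmas are proved in Appendix~\ref{app:upper}. Taking the supremum over $\pi$ and then the expectation in Eq.~\eqref{eq:decomp} gives $\cR_K\le(15+57+50)H\Gamma$, which proves Theorem~\ref{thm:upper}.

\subsection{Regret Lower Bound}
The next theorem applies even when the loss function is fixed and known in advance.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge1/2$, $A\ge4$, $3\le d\le A^H$, $M\ge C(dAH)^3$ and $K\ge dAH\ln M$. Then there exist a finite state space, an initial distribution, a loss function, and a class of at most $M$ kernels satisfying Definition~\ref{def:lowrank}, such that every algorithm has
\[
\cR_K\ge c\sqrt{\frac{dAK\ln M}{(1-\gamma)^3}}
\]
for some $P^\star$ in the class.
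\end{theorem}

\begin{proof}[Proof Sketch]
The learner walks to one of $d-2$ blocks of states, waits for one of $\lceil H\rceil$ random labels, and then commits to one of $\Theta(A)$ actions. This amounts to choosing one of $B=\Theta(dAH)$ arms, at most once per episode. Each state also displays a long vector of random signs. At a single unknown arm, a single unknown sign has correlation $\varepsilon$ with the outcome. Labels and signs do not increase the rank. Detecting the correlation takes on the order of $\ln(M)/\varepsilon^2$ pulls of that arm, so $K$ episodes are too few when $\varepsilon$ is a small multiple of $\sqrt{B\ln(M)/K}$. The regret is then $\Omega(\varepsilon HK)$. Appendix~\ref{app:lower} contains the full proof.
\end{proof}

\begin{remark}
In the range of Theorem~\ref{thm:lower}, the two bounds differ by a factor of $O(\sqrt{\ln K})$, and the lower bound exceeds that of \citet{Zhao23} by a factor of order $\sqrt{H\ln M}$. In particular, adversarial losses with full-information feedback cost at most a factor of $O(\sqrt{\ln K})$ more than a fixed known loss in this range.
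\end{remark}

\section{Conclusions}
One MLE call per episode suffices for $\widetilde O(\sqrt{dAK\ln(2M)/(1-\gamma)^3})$ regret in adversarial low-rank MDPs with full-information feedback, and this rate is optimal up to $\sqrt{\ln K}$. The main tool is an envelope that can be estimated from the learner's own data and whose true counterpart grows monotonically. We leave open whether the remaining logarithmic factor is necessary. Another question is whether the same tool gives oracle-efficient $\sqrt K$ regret under bandit feedback with linear losses. Some structure on the losses is necessary in that setting \citep{Liu24}.

\section*{Limitations}
The results assume a finite realizable model class and bound the regret in expectation. The MLE problem itself may be computationally hard. Our implementation retains access to all past losses and fitted models, and its polynomial running time has a large degree. We have not optimized constants, and we claim optimality only in the range of Theorem~\ref{thm:lower}.

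\clearpage
\appendix
\section*{Appendix}
\section{Omitted Analysis of the Regret Upper Bound}\label{app:upper}
We begin with notation and some facts used by all three lemmas. Let $\BE_k$ denote expectation conditional on everything that precedes episode $k$. Define the deterministic functions
\[
\psi(s)=\sup_xP^\star(s\mid x),\qquad \nu(s)=d_0(s)+H\psi(s).
\]
Lemma~\ref{lem:cover} gives $\sum_s\psi(s)\le d$. By Eqs.~\eqref{eq:flow}, \eqref{eq:envelope} and \eqref{eq:monotone},
\begin{equation}\label{eq:dominate}
\theta_k^\star\le\psi,\qquad q_k\le\nu,\qquad\bar q_k\le\nu,\qquad\sum_{s,a}\nu(s)\le2dAH .
\end{equation}
Eqs.~\eqref{eq:planning} and \eqref{eq:params} then bound the total planning error:
\begin{equation}\label{eq:residual}
\BE\sum_k\ip{\nu}{\rho_k}\le2dAH\le\Gamma .
\end{equation}

We measure the model error and the clipped mass by
\begin{gather*}
f_k(x)=\frac12\sum_s\big|\hP_k(s\mid x)-P^\star(s\mid x)\big|,\qquad
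c_k(x)=\sum_s\big(P^\star(s\mid x)-\theta_k^\star(s)\big)_+,\\
\delta_k(s,a)=\sum_{j=1}^{n_k}\pi_{\kappa(j)}(a\mid s)\Big(\sqrt{\hP_k(s\mid x_j)}-\sqrt{P^\star(s\mid x_j)}\Big)^2,\qquad
\delta_k(s)=\sum_a\delta_k(s,a).
\end{gather*}
Both $f_k$ and $c_k$ take values in $[0,1]$. By Lemma~\ref{lem:mle} and Eq.~\eqref{eq:params}, there is a random variable $\zeta\ge0$ such that, for all $k$,
\begin{equation}\label{eq:zeta}
\sum_s\delta_k(s)\le\zeta,\qquad\ip{N_k^\star}{f_k^2}\le3\zeta,\qquad\frac{K\,\BE[\zeta]}{\beta}\le2\Gamma .
\end{equation}

For $y,y'\ge0$ we have $y\le2y'+2(\sqrt y-\sqrt{y'})^2$. Applying this term by term in Eqs.~\eqref{eq:count} and \eqref{eq:envelope} gives
\begin{align}
\hN_k(s,a)&\le2N_k^\star(s,a)+2\delta_k(s,a),& N_k^\star(s,a)&\le2\hN_k(s,a)+2\delta_k(s,a),\label{eq:compareN}\\
\hth_k(s)&\le2\theta_k^\star(s)+2\delta_k(s)/m,& \theta_k^\star(s)&\le2\hth_k(s)+2\delta_k(s)/m.\label{eq:comparetheta}
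\end{align}

\subsection{Bounding \textsc{OMD Regret Term}}
\begin{proof}[Proof of Lemma~\ref{lem:omd}]
We first treat the comparator. Eq.~\eqref{eq:update} implies
\[
\eta\big(W_k(s)-Q_k(s,a)\big)\le\ln\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}+\frac1K .
\]
Every $\pi_i(a\mid s)$ lies between $1/(A(K+1))$ and $1$. Hence, for every $i\in[K]$ and every $(s,a)$,
\[
\sum_{k=i}^K\big(W_k(s)-Q_k(s,a)\big)\le\frac{\ln(A(K+1))+1}{\eta}\le\frac{2A\lambda}\eta .
\]
Set $\bar q_0=0$. The increments $\bar q_i-\bar q_{i-1}$ are nonnegative by Eq.~\eqref{eq:monotone}, and their masses sum to at most $H$. Therefore, for every $\pi$,
\begin{equation}\label{eq:penalty}
\sum_k\ip{\bar q_k}{W_k-Q_k}=\sum_{i=1}^K\Big\langle\bar q_i-\bar q_{i-1},\sum_{k=i}^K(W_k-Q_k)\Big\rangle\le\frac{2AH\lambda}\eta .
\end{equation}

We now treat the learner. Fix $s$, let $a\sim\pi_k(\cdot\mid s)$, and put $y=\eta(Q_k(s,a)-W_k(s))$. Then $\BE_a[e^{-y}]=1$ and $|y|\le1$. The inequalities $1-y\le e^{-y}\le1-y+y^2$ give $0\le\BE_a[y]\le\BE_a[y^2]$. In particular $\BE_a[Q_k]\ge W_k\ge0$, and
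\[
\BE_a[Q_k-W_k]\le\eta\,\BE_a\big[(Q_k-W_k)^2\big]\le\eta\,\BE_a\big[Q_k^2-W_k^2\big].
\]
Eq.~\eqref{eq:telescope} applied to $W_k^2$, followed by Jensen's inequality, gives
$\ip{q_k}{W_k^2}\ge\ip{q_k}{\gamma P^\star(W_k^2)}\ge\ip{q_k}{(\gamma P^\star W_k)^2}$. Thus
\[
\ip{q_k}{Q_k-W_k}\le\eta\ip{q_k}{Q_k^2-(\gamma P^\star W_k)^2}\le2\eta H\ip{q_k}{(Q_k-\gamma P^\star W_k)_+}.
\]
Since $\tP_k\le\hP_k$, we have $Q_k\le1+\gamma\hP_kW_k+\rho_k\le1+\gamma P^\star W_k+Hf_k+\rho_k$. Using $2\eta H\le1$, we obtain
\begin{equation}\label{eq:stability}
\ip{q_k}{Q_k-W_k}\le2\eta H^2+H\ip{q_k}{f_k}+\ip{\nu}{\rho_k}.
\end{equation}
Our choice of $\eta$ gives $2AH\lambda/\eta+2\eta H^2K=4H\sqrt{AHK\lambda}\le4H\Gamma$. Combining Eqs.~\eqref{eq:penalty}, \eqref{eq:stability} and \eqref{eq:residual} with Lemma~\ref{lem:onpolicy} bounds the expectation by $4H\Gamma+10H\Gamma+\Gamma\le15H\Gamma$.
\end{proof}

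\subsection{Bounding \textsc{Optimism Term}}
\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
The first inequality in Eq.~\eqref{eq:comparetheta} gives
\[
\tP_k(s\mid x)\le\bar P_k(s\mid x)+\big(\hP_k(s\mid x)-P^\star(s\mid x)\big)_++4\delta_k(s)/m .
\]
Multiplying by $W_k(s)\in[0,H]$ and summing over $s$ yields $\tP_kW_k\le\bar P_kW_k+Hf_k+4H\zeta/m$. Because $\ell_k+\gamma\bar P_kW_k\ge0$, the definition of $\cT_k$ now implies
\begin{equation}\label{eq:opt1}
Q_k-\ell_k-\gamma\bar P_kW_k\le H(f_k-b_k)_++4H\zeta/m+\rho_k .
\end{equation}

Next we claim that, pointwise,
\begin{equation}\label{eq:opt2}
\hnu_k\,(f_k-b_k)_+\le\frac{\hN_kf_k^2}{4\beta}.
\end{equation}
Where $b_k=1$, the left side is zero. Elsewhere $\hnu_k=b_k\hN_k/\beta$, and the claim follows from $b_k(f_k-b_k)_+\le f_k^2/4$.

Eq.~\eqref{eq:flow}, the bound $\bar P_k(s\mid x)\le4\theta_k^\star(s)$, and Eq.~\eqref{eq:comparetheta} give
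\[
\bar q_k(s,a)\le\pi(a\mid s)\big(d_0(s)+4H\theta_k^\star(s)\big)\le8\hnu_k(s)+\frac{8H}m\pi(a\mid s)\delta_k(s).
\]
Also, $\ip{\hN_k}{f_k^2}\le8\zeta$ by Eqs.~\eqref{eq:compareN} and \eqref{eq:zeta}. With Eq.~\eqref{eq:opt2} and $H/m\le1/\beta$, we get
\[
\ip{\bar q_k}{(f_k-b_k)_+}\le\frac2\beta\ip{\hN_k}{f_k^2}+\frac{8H\zeta}m\le\frac{24\zeta}\beta .
\]
Summing Eq.~\eqref{eq:opt1} against $\bar q_k$, whose mass is at most $H$, gives
\[
\ip{\bar q_k}{Q_k-\ell_k-\gamma\bar P_kW_k}\le\frac{28H\zeta}\beta+\ip{\nu}{\rho_k}.
\]
The right side does not depend on $\pi$. By Eqs.~\eqref{eq:zeta} and \eqref{eq:residual}, its sum over $k$ has expectation at most $56H\Gamma+\Gamma$.
\end{proof}

\subsection{Bounding \textsc{Estimation Bias Term}}
\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The second inequality in Eq.~\eqref{eq:comparetheta} gives
\[
\min\{P^\star(s\mid x),\theta_k^\star(s)\}\le\tP_k(s\mid x)+\big(P^\star(s\mid x)-\hP_k(s\mid x)\big)_++2\delta_k(s)/m .
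\]
The left side equals $P^\star(s\mid x)-(P^\star(s\mid x)-\theta_k^\star(s))_+$. Hence $P^\star W_k\le\tP_kW_k+H(c_k+f_k+2\zeta/m)$. Since $Q_k\ge\ell_k-Hb_k+\gamma\tP_kW_k-\rho_k$, it follows that
\[
\ip{q_k}{\ell_k+\gamma P^\star W_k-Q_k}\le H\ip{q_k}{b_k+f_k+c_k}+\frac{2H\zeta}\beta+\ip{\nu}{\rho_k}.
\]
Sum over $k$ and take expectations. Lemmas~\ref{lem:onpolicy} and \ref{lem:clip}, with Eqs.~\eqref{eq:zeta} and \eqref{eq:residual}, give the bound $(32+10+3+4)H\Gamma+\Gamma\le50H\Gamma$.
\end{proof}

\subsection{Potential Inequalities}
Let $Z_k=\beta\nu+N_k^\star$ and $w_k=\beta\nu/Z_k$. States with $\nu(s)=0$ have no mass under $q_k$ and are omitted in the next two lemmas. The first lemma does not involve the learned models.

\begin{lemma}[Count potential]\label{lem:potential}
$\BE\sum_k\ip{q_k}{w_k}\le4\Gamma$.
\end{lemma}
\begin{proof}
Fix $(s,a)$ and suppress it from the notation. The increment $\Delta_k=Z_{k+1}-Z_k$ equals $\sum_{h\ge-1}g_h$, where
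\[
g_{-1}=\pi_k(a\mid s)d_0(s),\qquad g_h=\BI\{h<T_k\}\,\gamma\,\pi_k(a\mid s)P^\star(s\mid x_{k,h})\quad(h\ge0).
\]
Eq.~\eqref{eq:flow} gives $\BE_k[\Delta_k]=q_k$. We have $g_{-1}\le d_0(s)$ and $g_h\le\psi(s)$ for $h\ge0$. The episode length is memoryless. So for each $h\ge-1$, given the history up to the moment $g_h$ is determined, $\sum_{h'\ge h}g_{h'}$ has conditional mean at most $d_0(s)+H\psi(s)=\nu$. Therefore
\[
\BE_k[\Delta_k^2]\le2\,\BE_k\Big[\sum_hg_h\sum_{h'\ge h}g_{h'}\Big]\le2\nu q_k .
\]
Using $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, and $Z_k\ge\beta\nu\ge2\nu$, we get
\[
\BE_k\Big[\ln\frac{Z_{k+1}}{Z_k}\Big]\ge\frac{q_k}{Z_k}-\frac{\nu q_k}{Z_k^2}\ge\frac{q_k}{2Z_k}.
\]
Now $Z_1=\beta\nu$ and $\BE[Z_{K+1}]\le(\beta+K)\nu$. Telescoping and Jensen's inequality give $\BE\sum_kq_k/Z_k\le2\ln(1+K/\beta)\le2\lambda$. Multiply by $\beta\nu(s)$ and sum over $(s,a)$. By Eq.~\eqref{eq:dominate}, the result is at most $4dAH\beta\lambda=4\Gamma$.
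\end{proof}

\begin{lemma}[Model error and bonus]\label{lem:onpolicy}
$\BE\sum_k\ip{q_k}{f_k}\le10\Gamma$ and $\BE\sum_k\ip{q_k}{b_k}\le32\Gamma$.
\end{lemma}
\begin{proof}
Where $N_k^\star\le\beta\nu$, we have $f_k\le1\le2w_k$. Elsewhere, the AM-GM inequality gives
\[
f_k\le\frac{\beta\nu}{N_k^\star}+\frac{N_k^\star f_k^2}{4\beta\nu}\le2w_k+\frac{N_k^\star f_k^2}{4\beta\nu}.
\]
Since $q_k\le\nu$, Eq.~\eqref{eq:zeta} yields $\ip{q_k}{f_k}\le2\ip{q_k}{w_k}+\zeta/\beta$. The expected sum is at most $8\Gamma+2\Gamma$.

For the bonus, Eq.~\eqref{eq:comparetheta} and $\theta_k^\star\le\psi$ give $\hnu_k(s)\le2\nu(s)+2H\delta_k(s)/m$. We also have $b_k\le1$, $b_k\hN_k\le\beta\hnu_k$ and $\beta H/m\le1/A$. By Eq.~\eqref{eq:compareN},
\[
b_k(s,a)Z_k(s,a)\le\beta\nu(s)+2\beta\hnu_k(s)+2\delta_k(s,a)\le5\beta\nu(s)+\frac4A\delta_k(s)+2\delta_k(s,a).
\]
Multiply by $q_k/Z_k$, which is at most $1/\beta$, and sum over $(s,a)$. This gives $\ip{q_k}{b_k}\le5\ip{q_k}{w_k}+6\zeta/\beta$. The expected sum is at most $20\Gamma+12\Gamma$.
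\end{proof}

\begin{lemma}[Envelope potential]\label{lem:clip}
$\BE\sum_k\ip{q_k}{c_k}\le3\Gamma$.
\end{lemma}
\begin{proof}
Fix $s$ and $k$. The number $\theta_k^\star(s)$ is the mean of the $m$ largest values among $P^\star(s\mid x_j)$, $j\le n_k$, padded with zeros if necessary. Suppose that $r$ of the new values $P^\star(s\mid x_{k,h})$, $h<\min\{T_k,m\}$, exceed $\theta_k^\star(s)$. Then $r\le m$, and the $r$ smallest of the $m$ old values sum to at most $r\theta_k^\star(s)$. Replacing them by the $r$ new values shows that
\[
m\theta_{k+1}^\star(s)\ge m\theta_k^\star(s)+\sum_{h<\min\{T_k,m\}}\big(P^\star(s\mid x_{k,h})-\theta_k^\star(s)\big)_+ .
\]
Summing over $s$ and $k$ gives
\[
\sum_k\ \sum_{h<\min\{T_k,m\}}c_k(x_{k,h})\le m\sum_s\theta_{K+1}^\star(s)\le md\le2\Gamma .
\]
Since $m\ge H\lambda$, the steps with $h\ge m$ contribute at most $KH\gamma^m\le KHe^{-\lambda}\le H\le\Gamma$ in expectation. Finally, $c_k$ is determined before episode $k$, so $\ip{q_k}{c_k}=\BE_k\sum_{h<T_k}c_k(x_{k,h})$.
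\end{proof}

\subsection{Oracle-efficient Implementation}\label{app:planning}
We use value iteration on random samples, in the spirit of \citet{Rust97}. Clipping bounds the importance weights.

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
For $k=1$ we have $\tP_1=0$ and $b_1=1$, so $Q_1=0$ is the exact fixed point. Let $k\ge2$, and condition on everything that precedes the computation of $Q_k$. Put $p(s)=n_k^{-1}\sum_{j\le n_k}\hP_k(s\mid x_j)$ and $U=2n_k$. We can evaluate $p$ and sample from it, and $\tP_k(s\mid x)\le2\hth_k(s)\le Up(s)$.

Let $R=\lceil H\ln(4HK)\rceil$, $J=\lceil(6AKH^2U^2)^2\rceil$ and $Q^{(0)}=0$. For $r=0,\dots,R$, draw fresh independent states $z_1,\dots,z_J\sim p$ and define
\[
Q^{(r+1)}(x)=\operatorname{proj}_{[0,H]}\Big(\ell_k(x)-Hb_k(x)+\frac\gamma J\sum_{i=1}^J\frac{\tP_k(z_i\mid x)}{p(z_i)}\,\sW_k[Q^{(r)}](z_i)\Big).
\]
The output is $Q_k=Q^{(R+1)}$.

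\emph{Accuracy.} Let $\omega_r=|Q^{(r+1)}-\cT_kQ^{(r)}|$. Given $Q^{(r)}$, the $J$ summands are independent, lie in $[0,UH]$, and have mean $\tP_k\sW_k[Q^{(r)}](x)$. The positive part in $\cT_k$ coincides with the projection onto $[0,H]$, which is $1$-Lipschitz. Hence $\BE[\omega_r(x)]\le\sigma:=UH/\sqrt J$ for every $x$.

Let $Q^\circ$ be the fixed point of $\cT_k$, and set $D_r=\sup_x\big(\tP_k|\sW_k[Q^{(r)}]-\sW_k[Q^\circ]|\big)(x)$. Then $D_0\le H$ and $|Q^{(r+1)}-Q^\circ|\le\omega_r+\gamma D_r$. By the Lipschitz property of $\sW_k$,
\[
D_{r+1}\le\gamma D_r+U\sum_{s,a}p(s)\omega_r(s,a).
\]
Thus $\BE[D_r]\le\gamma^rH+HUA\sigma$. Since $\rho_k\le\omega_R+D_R+D_{R+1}$, we obtain $\BE[\rho_k(x)]\le2\gamma^RH+3HUA\sigma\le1/K$, which is Eq.~\eqref{eq:planning}.

\emph{Cost.} Store each iterate through its sampled states and the numbers $\hth_k(z_i)$ and $\sW_k[Q^{(r)}](z_i)/p(z_i)$. To evaluate it at $(s,a)$, we need $\ell_k(s,a)$, $d_0(s)$, at most $J+n_k$ values of $\hP_k$, and the probabilities $\pi_i(a\mid s)$ for $i<k$. These probabilities are all at the \emph{same} state $s$. At any queried state we can therefore compute $\pi_1(\cdot\mid s),Q_1(s,\cdot),\pi_2(\cdot\mid s),Q_2(s,\cdot),\dots$ in order, with no recursive queries at other states. Queries occur only at visited or sampled states, so the total cost is polynomial in $K$, $A$, $H$ and $n_{K+1}$. The last quantity is a sum of $K$ geometric variables of mean $H$, and its moments of any fixed order are polynomial in $KH$.
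\end{proof}

\section{Omitted Analysis of the Regret Lower Bound}\label{app:lower}
Trees, waiting actions and absorbing good and bad states are familiar from \citet{Domingues21}, and \citet{Zhao23} also use such absorbing states. Hiding one informative expert in one of many batches comes from lower bounds for bandits with expert advice; see \citet{Chase25} and the references therein. Here the learner may inspect several sign vectors before choosing one, and the proof must account for this selection.

\subsection{Construction of Hard-to-learn MDP Instances}
Take $C=2^{32}$ and $c_0=4^{-5}$, and set
\[
A_1=\lfloor A/2\rfloor,\quad A_2=A-A_1-1,\quad G=\lceil H\rceil,\quad B=(d-2)GA_2,\quad L=\lfloor M/B\rfloor .
\]
The hypotheses give $H\ge2$, $G\le3H/2$ and $A/4\le A_2\le A/2$. Hence $dAH/12\le B\le dAH$, $L\ge CB^2$ and $M\le2LB\le L^2$. Let
\[
t=\Big\lceil\frac{32K}{c_0^2B}\Big\rceil,\qquad\varepsilon=\sqrt{\frac{\ln L}{4t}} .
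\]
Then $\ln M\le K/B\le t\le64K/(c_0^2B)$, and in particular $\varepsilon\le1/2$.

Arrange $d-2$ nodes in an $A_1$-ary tree, filled level by level. Since $d\le A^H\le A_1^{3H}$, its depth is at most $\lceil3H\rceil\le4H$. The instances are as follows.
\begin{itemize}
\item \emph{States.} Node $i$ has a block of states $(i,g,z)$, with a label $g\in[G]$ and signs $z\in\{-1,1\}^L$. Let $U_i$ be the uniform distribution on this block. The distribution $d_0$ is uniform on the block of the root. There are also two absorbing states $s^+$ and $s^-$.
\item \emph{Losses.} The loss is $0$ at $s^+$, is $1$ at $s^-$, and is $1/2$ elsewhere.
\item \emph{Actions.} In block $i$, one action \emph{waits} and draws the next state from $U_i$. Each of $A_1$ actions \emph{moves} to a child $i'$ and draws the next state from $U_{i'}$; it acts as waiting if that child does not exist. Each of the other $A_2$ actions $a$, taken at $(i,g,z)$, \emph{pulls the arm} $(i,g,a)$. A pull has outcome $y=1$, leading to $s^+$, or $y=-1$, leading to $s^-$.
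\item \emph{Models.} For each of the $B$ arms $u$ and each $l\in[L]$, the kernel $P_{u,l}$ gives a pull of $u$ the outcome $y$ with probability $(1+\varepsilon yz_l)/2$. All other pulls have uniform outcomes. In the reference kernel $P_0$, every pull has a uniform outcome.
\end{itemize}
Let $\mu(s)=(U_1(s),\dots,U_{d-2}(s),\BI\{s=s^+\},\BI\{s=s^-\})$. Every kernel above has the form $\mu(s)^\top\phi(x)$ with $\phi(x)$ a probability vector, so Definition~\ref{def:lowrank} holds. The class $\cM=\{P_{u,l}\}$ has $BL\le M$ elements.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix an algorithm, and write $\BP_0,\BE_0$ for its interaction with $P_0$. An episode contains at most one pull. Hence some arm $u$ is pulled at most $K/B$ times in expectation under $\BP_0$. Fix this arm, and write $\BP_l,\BE_l$ for the interaction with $P_{u,l}$. Let $I_k$ indicate that episode $k$ contains a pull of $u$. When $I_k=1$, let $z_k$ and $y_k$ be the signs and the outcome of that pull; otherwise set them to zero.

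\paragraph{Regret in one instance}
Under $P_{u,l}$, a pull of $u$ at step $h$ with signs $z$ lowers the expected discounted loss from $H/2$ by $\varepsilon z_l\gamma^{h+1}H/2$. Pulls of other arms leave it unchanged. Step $h$ belongs to the episode with probability $\gamma^h$, so
\[
\BE_l[V_k^{\pi_k}]=\frac H2-\frac{\varepsilon\gamma H}2\,\BE_l[I_kz_{k,l}].
\]
Consider the policy that moves to the block of $u$, waits until the label matches that of $u$ and $z_l=1$, and then pulls $u$. Each state drawn in that block qualifies with probability $p=1/(2G)$. Since $\gamma^H\ge1/4$, the step $\tau$ of this pull satisfies
\[
\BE[\gamma^\tau]\ge\gamma^{4H}\frac{p}{1-\gamma(1-p)}\ge\frac{4^{-4}}{1+2G/H}\ge c_0 .
\]
The regret under $P_{u,l}$ is therefore at least
\begin{equation}\label{eq:lbregret}
\frac{\varepsilon\gamma H}2\Big(c_0K-\BE_l\sum_kI_kz_{k,l}\Big).
\end{equation}

\paragraph{A second-moment bound}
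Let $I_k'$ indicate that episode $k$ contains one of the first $t$ pulls of $u$, and define
\[
\Lambda_{k,l}=\prod_{i\le k}\big(1+\varepsilon I_i'y_iz_{i,l}\big),\qquad
\bar\Lambda_k=\frac1L\sum_l\Lambda_{k,l},\qquad
X_k=\frac{I_k'}L\sum_l\Lambda_{k-1,l}\,z_{k,l}.
\]
Up to and including the $t$-th pull of $u$, the product $\Lambda_{k,l}$ is the likelihood ratio of $\BP_l$ to $\BP_0$. Under $\BP_0$, each outcome is a uniform sign independent of the past. Thus $\Lambda_{k,l}^2(1+\varepsilon^2)^{-\sum_{i\le k}I_i'}$ is a martingale, and $\BE_0[\Lambda_{k,l}^2]\le e^{\varepsilon^2t}=L^{1/4}$.

To handle the learner's selection, bound $X_k^2$ by the sum of $(L^{-1}\sum_l\Lambda_{k-1,l}z_l)^2$ over all steps $h<T_k$ at which the state $(i,g,z)$ has the same label as $u$. Whenever a block state is drawn, its label and signs are uniform and independent of each other and of the past. The expected episode length is $H\le G$. Hence
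\begin{equation}\label{eq:lbX}
\BE_0[X_k^2]\le\frac HG\cdot\frac1{L^2}\sum_l\BE_0[\Lambda_{k-1,l}^2]\le L^{-3/4}.
\end{equation}
The $\BP_0$-martingale $\bar\Lambda_k$ starts at $1$ and has increments $\varepsilon y_kX_k$. Using $K/t\le B$ and $\ln L\le4L^{1/4}$, we get
\begin{equation}\label{eq:lbchi}
\BE_0[\bar\Lambda_K^2]\le1+\varepsilon^2KL^{-3/4}\le1+B/\sqrt L\le2 .
\end{equation}

\paragraph{Averaging over the hidden coordinate}
Let $F$ be the event that $u$ is pulled at least $t$ times. Markov's inequality gives $\BP_0(F)\le K/(Bt)\le c_0^2/32$. Changing measure at the $t$-th pull, and applying the Cauchy--Schwarz inequality with Eq.~\eqref{eq:lbchi}, we get
\[
\frac1L\sum_l\BP_l(F)=\BE_0[\bar\Lambda_K\BI\{F\}]\le\sqrt{2\,\BP_0(F)}\le c_0/4 .
\]
Within an episode, the kernels agree until the outcome of a pull is drawn. Therefore $\BE_l[I_k'z_{k,l}]=\BE_0[\Lambda_{k-1,l}I_k'z_{k,l}]$. By Eq.~\eqref{eq:lbX} and $L\ge2^{32}$,
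\[
\frac1L\sum_l\BE_l[I_k'z_{k,l}]=\BE_0[X_k]\le L^{-3/8}\le c_0/4 .
\]
Since $\sum_k(I_k-I_k')\le K\,\BI\{F\}$, the last two displays imply $L^{-1}\sum_l\BE_l\sum_kI_kz_{k,l}\le c_0K/2$. By Eq.~\eqref{eq:lbregret}, the regret under some $P_{u,l}$ is at least $c_0\varepsilon HK/8$. Finally,
\[
\varepsilon^2\ge\frac{c_0^2B\ln L}{256K}\ge\frac{c_0^2\,dAH\ln M}{6144K},
\]
which proves the theorem.
\end{proof}

\section{Auxiliary Lemmas}
The first lemma is the known fact that low-rank kernels have bounded pushforward coverability \citep{Amortila24}. We include a proof by barycentric spanners \citep{Awerbuch08}.

\begin{lemma}[Coverability]\label{lem:cover}
If $P^\star$ satisfies Definition~\ref{def:lowrank}, then $\sum_s\sup_xP^\star(s\mid x)\le d$.
\end{lemma}
\begin{proof}
The bounded set $\{\phi^\star(x):x\in\cX\}$ spans a space of some dimension $r\le d$. Fix $\alpha>1$. Choose $x^1,\dots,x^r$ so that the absolute determinant of their features, computed in this space, is at least $1/\alpha$ times its supremum. By Cramer's rule, every $\phi^\star(x)$ is a linear combination of these features with coefficients in $[-\alpha,\alpha]$. Hence $P^\star(s\mid x)\le\alpha\sum_{i\le r}P^\star(s\mid x^i)$ for all $s$ and $x$. Take the supremum over $x$, sum over $s$, and let $\alpha\downarrow1$.
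\end{proof}

The second lemma is a form of the standard MLE guarantee \citep{Agarwal20}, adapted to predicted counts. It uses Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $v>0$ with probability at most $1/v$.

\begin{lemma}[MLE guarantee]\label{lem:mle}
There is a random variable $\zeta\ge0$ with $\BE[\zeta]\le2\ln(2eM)$ such that, almost surely and for all $k\in[K]$, we have $\sum_s\delta_k(s)\le\zeta$ and $\ip{N_k^\star}{f_k^2}\le3\zeta$.
\end{lemma}
\begin{proof}
Fix $P\in\cM$. Let $h_P(x)=\sum_s(\sqrt{P(s\mid x)}-\sqrt{P^\star(s\mid x)})^2$, and let $g_P(x)\in[0,1]$ be the squared total variation distance between $P(\cdot\mid x)$ and $P^\star(\cdot\mid x)$. The Cauchy--Schwarz inequality gives $g_P\le h_P$. We define two processes, each held constant once the interaction ends.

Given the history through $x_j$, the ratio $\sqrt{P(s_j'\mid x_j)/P^\star(s_j'\mid x_j)}$ has mean $1-h_P(x_j)/2\le e^{-h_P(x_j)/2}$. Hence
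\begin{equation}\label{eq:super1}
\prod_{j\le n}\sqrt{\frac{P(s_j'\mid x_j)}{P^\star(s_j'\mid x_j)}}\;e^{h_P(x_j)/2}
\end{equation}
is a nonnegative supermartingale in $n$.

For the second process, view episode $i$ as a sequence of $T_i+1$ draws. The first draw produces $(s,a)$ with probability $d_0(s)\pi_i(a\mid s)$. After a pair $x$, the next draw produces $(s,a)$ with probability $\gamma P^\star(s\mid x)\pi_i(a\mid s)$, and it ends the episode with probability $1-\gamma$. Let $Y$ be the value of $g_P$ at the pair produced, or $0$ if the episode ends, and let $\bar Y$ be its conditional mean. Since $e^{-y}\le1-y/2$ on $[0,1]$, the running product of the factors $e^{\bar Y/2-Y}$ is a nonnegative supermartingale. By Eq.~\eqref{eq:count}, its value just before episode $k$ is
\begin{equation}\label{eq:super2}
\exp\Big(\frac12\ip{N_k^\star}{g_P}-\sum_{j\le n_k}g_P(x_j)\Big).
\end{equation}

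Define $e^{\zeta/2}$ as the supremum of both processes over all times and all $P\in\cM$. They start at $1$, so $\zeta\ge0$. Ville's inequality and a union bound give $\BP(\zeta/2>y)\le2Me^{-y}$. Integrating this tail gives $\BE[\zeta/2]\le\ln(2M)+1$.

Now take $P=\hP_k$ and $n=n_k$. The product of likelihood ratios in Eq.~\eqref{eq:super1} is at least $1$, by Eq.~\eqref{eq:mle} and realizability. Thus $\sum_s\delta_k(s)=\sum_{j\le n_k}h_{\hP_k}(x_j)\le\zeta$. Since $g_{\hP_k}=f_k^2$, Eq.~\eqref{eq:super2} gives $\ip{N_k^\star}{f_k^2}\le\zeta+2\sum_{j\le n_k}h_{\hP_k}(x_j)\le3\zeta$.
\end{proof}

\end{document}
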